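\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\CK}{\bar{\mathcal{K}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\rmd}{\mathrm{d}}
\DeclareMathOperator{\Leb}{Leb}

\title{Geometric Tails for Coupled Multinomial\\ Hamiltonian Monte Carlo without Contractivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Coupled Hamiltonian Monte Carlo (HMC) gives unbiased estimators, provided that two chains meet quickly enough. Xu, Fjelde, Sutton \& Ge (2021) introduced two couplings of multinomial HMC. Their main theorem says that, when either coupling is mixed with a coupled random-walk kernel, the meeting time has geometric tails under a drift condition. Their proof, like that of Heng \& Jacob (2019) for Metropolis HMC, rests on the contraction of Hamiltonian trajectories. In this paper, we give a self-contained proof of about one page that uses no property of Hamiltonian dynamics. The random-walk component can merge any two points of a compact set in one step, and a single Lyapunov inequality turns this into a tail bound. The resulting theorem is stronger: it holds for every coupling of the HMC kernel, needs no convexity, and places no restriction on the step size, trajectory length or random-walk scale beyond the drift condition itself.
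\end{abstract}

\section{Introduction}

Markov chain Monte Carlo (MCMC) estimates an expectation $H=\EE_{x\sim\pi}[h(x)]$ by simulating a Markov chain that leaves the target $\pi$ invariant. A chain started away from equilibrium gives a biased estimate. The bias can be removed by running two coupled chains until they meet \citep{glynn2014,jacob2020}, and the usual justification of this method requires the meeting time to have geometric tails.

\citet{heng2019} obtained such tails for Metropolis HMC, and \citet[Theorem 4.1]{xu2021} did so for two couplings of multinomial HMC. Both works mix coupled HMC with a coupled random-walk Metropolis--Hastings (RWMH) kernel, and both proofs follow the design of the algorithm: HMC brings the chains close, and RWMH then merges them. For multinomial HMC this takes many steps. One shows that the exact flow contracts where the potential is strongly convex, transfers this to the leapfrog integrator, compares the multinomial weights of two trajectories, and deduces local contractivity for each coupling. One then iterates the contraction while keeping both chains in the convex region. The proof ends by appealing to the argument of \citet{heng2019}, which controls excursions from that region and passes from closeness to exact meeting.

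We show that the theorem needs none of these steps. Its drift hypothesis already returns the chains to a compact set, and on a compact set RWMH can merge them whether or not they are close. This observation has three consequences. First, the proof reduces to one lower bound on an integral and one Lyapunov inequality in the style of \citet{hairer2011}; we prove both and invoke no outside result. Second, the same proof covers both multinomial couplings, Metropolis HMC, and any other coupled kernel used in their place. Third, it removes the convexity assumption and the requirement that the tuning parameters be small.

\section{Background}

\subsection{Unbiased MCMC with couplings}

For a Markov kernel $\K$ and a measurable $f\ge0$, write $\K f(x)=\int f(z)\,\K(x,\rmd z)$. A \emph{coupled kernel} for a kernel $\K$ on $\RR^d$ is a Markov kernel $\CK$ on $\RR^d\times\RR^d$ such that $\CK((x,y),\cdot)$ has marginals $\K(x,\cdot)$ and $\K(y,\cdot)$. The two chains are run with a lag of one step. Draw $(X_0,Y_0)$ from any law whose marginals both equal $\pi_0$, draw $X_1\sim\K(X_0,\cdot)$, and let
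\[
Z_n=(X_n,Y_{n-1}),\qquad n\ge1,
\]
evolve as a Markov chain with kernel $\CK$. With $\Delta=\{(x,x):x\in\RR^d\}$, the \emph{meeting time} is $\tau=\inf\{n\ge1:Z_n\in\Delta\}$. It has \emph{geometric tails} if there are $C_0<\infty$ and $\kappa_0\in(0,1)$ such that $\PP(\tau>n)\le C_0\kappa_0^n$ for all $n\ge0$.

\subsection{Hamiltonian Monte Carlo}

Let $\pi\propto e^{-U}$, and define the energy $\mathcal{E}(q,p)=U(q)+\frac12\|p\|^2$. A leapfrog step of size $\eps$ is the invertible map $(q,p)\mapsto(q',p')$ given by
\[
q'=q+\eps p-\tfrac{\eps^2}{2}\nabla U(q),\qquad
p'=p-\tfrac{\eps}{2}\big(\nabla U(q)+\nabla U(q')\big).
\]
The \emph{multinomial HMC} kernel $\K_{\eps,L}$ \citep{betancourt2017} moves from $x$ as follows. Draw $p_0\sim\mathcal{N}(0,I_d)$ and, independently, $L_{\mathrm f}$ uniformly from $\{0,\dots,L\}$. Compute the leapfrog iterates $(q_\ell,p_\ell)$ of $(x,p_0)$ for $L_{\mathrm f}-L\le\ell\le L_{\mathrm f}$. Then move to $q_\ell$ with probability proportional to $e^{-\mathcal{E}(q_\ell,p_\ell)}$.

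\subsection{Coupled MCMC kernels}
\label{sec:kernels}

\paragraph{Coupled multinomial HMC}
In the kernel $\CK^\gamma_{\eps,L}$ of \citet{xu2021}, the chains share $p_0$ and $L_{\mathrm f}$, and their indices $(i,j)$ are drawn from a coupling $\gamma$ of the two multinomial laws. The \emph{maximal coupling} $\gamma^\ast$ maximizes $\PP(i=j)$. The \emph{$W_2$-coupling} $\gamma^\circ$ minimizes the mean squared distance between the selected positions. Each index keeps its own law, so $\CK^\gamma_{\eps,L}$ is a coupled kernel for $\K_{\eps,L}$. We use nothing else about it.

\paragraph{Coupled RWMH}
Let $Q_\sigma(x,\cdot)=\mathcal{N}(x,\sigma^2I_d)$, with density $g_\sigma(x,\cdot)$, and let
\[
a(x,z)=\min\{1,e^{U(x)-U(z)}\}.
\]
The RWMH kernel $\K_\sigma$ proposes $z\sim Q_\sigma(x,\cdot)$, accepts it with probability $a(x,z)$, and otherwise stays at $x$. Its coupled kernel $\CK_\sigma$ \citep{johnson1998,jacob2020} couples the proposals maximally. From $(x,y)$, it draws $X^\ast\sim Q_\sigma(x,\cdot)$ and sets $Y^\ast=X^\ast$ with probability $\min\{1,g_\sigma(y,X^\ast)/g_\sigma(x,X^\ast)\}$. Otherwise it draws $Y^\ast$ from the residual law that makes $Y^\ast\sim Q_\sigma(y,\cdot)$. One common uniform variable then decides both acceptances.

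\paragraph{The mixture}
For a weight $\alpha\in(0,1)$, the chains are run with
\begin{equation}
\K=(1-\alpha)\K_{\eps,L}+\alpha\K_\sigma,\qquad
\CK=(1-\alpha)\CK_{\eps,L}+\alpha\CK_\sigma,
\label{eq:mixture}
\end{equation}
where $\CK_{\eps,L}$ is a coupled kernel for $\K_{\eps,L}$. From now on, $\tau$ is the meeting time of this mixture.

\section{Theoretical analysis}
\label{sec:theory}

\paragraph{Proof sketch}
We give each pair of distinct states the cost $\bar V+B$, where $\bar V$ is the average of their two Lyapunov values and $B$ is a constant. A pair that has met costs nothing. The drift condition shrinks $\bar V$ by a fixed factor in expectation, up to a bounded error that occurs only when both chains lie in a compact set. In that case they meet with probability bounded below, and meeting saves the cost $B$. We choose $B$ so that the expected saving cancels the error.

\medskip
Fix $\eps>0$, $L\in\NN$, $\sigma>0$ and $\alpha\in(0,1)$. We work under two assumptions. Section~\ref{sec:couplings} checks that they follow from the hypotheses of \citet{xu2021}.

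\begin{assumption}[Continuity and compactness]
\label{ass:cont}
The potential $U:\RR^d\to\RR$ is continuous, and $S\subset\RR^d$ is a compact set with $\Leb(S)>0$.
\end{assumption}

\begin{assumption}[Drift towards $S$]
\label{ass:drift}
There are a measurable $V:\RR^d\to[1,\infty)$ and constants $\lambda\in(0,1)$, $b<\infty$ and $\mu>0$ such that
\begin{equation}
\K_{\eps,L}V\le\lambda V+b,\qquad Q_\sigma V\le\mu(V+1),\qquad \pi_0(V)<\infty.
\label{eq:drift}
\end{equation}
Moreover, with
\begin{equation}
\lambda_0=(1-\alpha)\lambda+\alpha(1+\mu),\qquad b_0=(1-\alpha)b+\alpha\mu,
\label{eq:constants}
\end{equation}
there is $\ell_1>1$ such that $\{V\le\ell_1\}\subseteq S$ and $\lambda_1:=\lambda_0+2b_0/(1+\ell_1)<1$.
\end{assumption}

Taking infima in the first inequality of \eqref{eq:drift} gives $b\ge(1-\lambda)\inf V$, so $b$ and $b_0$ are positive.

\subsection{Geometric tails via one-step meeting}
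\label{sec:tails}

\begin{lemma}[One-step meeting]
\label{lem:meet}
Under Assumption~\ref{ass:cont}, for all $x,y\in S$,
\[
\CK_\sigma\big((x,y),\Delta\big)\ \ge\ \omega:=\Leb(S)\cdot\min_{S\times S}g_\sigma\cdot\min_{S\times S}a\ >\ 0.
\]
\end{lemma}

\begin{proof}
The chains meet if they propose the same point $z$ and both accept it. Hence
\[
\CK_\sigma\big((x,y),\Delta\big)\ \ge\ \int_S\min\{g_\sigma(x,z),g_\sigma(y,z)\}\,\min\{a(x,z),a(y,z)\}\,\rmd z\ \ge\ \omega.
\]
The functions $g_\sigma$ and $a$ are continuous and positive on the compact set $S\times S$, so $\omega>0$.
\end{proof}

\begin{theorem}
\label{thm:main}
Let Assumptions~\ref{ass:cont} and~\ref{ass:drift} hold, and let $\CK_{\eps,L}$ be any coupled kernel for $\K_{\eps,L}$. Put $B=b_0/(\alpha\omega)$ and $\kappa_0=(\lambda_1+B)/(1+B)\in(0,1)$. Then
\[
\PP(\tau>n)\le 2\,\pi_0(V)\,\kappa_0^{\,n-1}\qquad\text{for all }n\ge0.
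\]
\end{theorem}

\begin{proof}
An RWMH step ends at either its proposal or its starting point, so $\K_\sigma V\le Q_\sigma V+V$. By \eqref{eq:mixture}--\eqref{eq:constants}, it follows that $\K V\le\lambda_0V+b_0$.

Let $\bar V(x,y)=\frac12(V(x)+V(y))\ge1$. Outside $S\times S$ we have $\bar V>\frac12(1+\ell_1)$, and therefore $b_0\le(\lambda_1-\lambda_0)\bar V$ there. Since both marginals of $\CK$ are given by $\K$,
\begin{equation}
\CK\bar V\ \le\ \lambda_0\bar V+b_0\ \le\ \lambda_1\bar V+b_0\ind_{S\times S}.
\label{eq:pair}
\end{equation}
Lemma~\ref{lem:meet} gives $\CK(\cdot,\Delta^c)\le1-\alpha\omega\ind_{S\times S}$. Combining this with \eqref{eq:pair}, the function $W=(\bar V+B)\ind_{\Delta^c}$ satisfies
\begin{equation}
\CK W\ \le\ \lambda_1\bar V+b_0\ind_{S\times S}+B\big(1-\alpha\omega\ind_{S\times S}\big)
\ =\ \lambda_1\bar V+B\ \le\ \kappa_0(\bar V+B).
\label{eq:key}
\end{equation}
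The equality is the choice of $B$. The last inequality holds because $(\lambda_1v+B)/(v+B)$ is decreasing in $v\ge1$.

For $n\ge1$, set $m_n=\EE[W(Z_n)\ind_{\{\tau>n\}}]$. On $\{\tau>n\}$ we have $W(Z_n)=\bar V(Z_n)+B\ge1+B$. Thus $(1+B)\PP(\tau>n)\le m_n$, and the Markov property and \eqref{eq:key} give
\[
m_{n+1}\le\EE\big[W(Z_{n+1})\ind_{\{\tau>n\}}\big]=\EE\big[\CK W(Z_n)\ind_{\{\tau>n\}}\big]\le\kappa_0m_n.
\]
Finally, $\EE V(Y_0)=\pi_0(V)\ge1$, $\EE V(X_1)\le\pi_0(V)+b_0$ and $b_0\le B$, so
\[
m_1\le\pi_0(V)+2B\le2\pi_0(V)(1+B).
\]
This proves the bound for $n\ge1$. For $n=0$ its right-hand side exceeds $1$.
\end{proof}

The proof never uses the definition of $\K_{\eps,L}$. Theorem~\ref{thm:main} therefore holds with any Markov kernel on $\RR^d$ in its place.

\subsection{Geometric tails for $W_2$-coupling and maximal coupling}
\label{sec:couplings}

We now recover the theorem of \citet{xu2021} under its original hypotheses.\footnote{Their statement takes over the notation of \citet{heng2019}, in which $Q_\sigma$ is the Gaussian proposal kernel and the mixture weight is called $\gamma$. We write $\alpha$ for the weight throughout.} As there, $V$ and the constants, including $C_0$ and $\kappa_0$, may depend on $(\eps,L,\sigma)$.

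\begin{corollary}[Theorem 4.1, \citealp{xu2021}]
\label{cor:xu}
Let $U$ be twice continuously differentiable with a Lipschitz gradient, and strongly convex on a compact set $S$ of positive Lebesgue measure. Let $\bar\eps,\bar\sigma>0$. Assume that for each $\eps\in(0,\bar\eps)$, $L\in\NN$ and $\sigma\in(0,\bar\sigma)$ there are a measurable $V:\RR^d\to[1,\infty)$ and constants $\lambda\in(0,1)$, $b<\infty$, $\mu>0$, $\ell_0\in[\inf_SU,\sup_SU]$ and $\ell_1>1$ for which \eqref{eq:drift} holds and, in the notation of \eqref{eq:constants},
\begin{equation}
\lambda_0<1,\qquad
\{V\le\ell_1\}\subseteq\{x\in S:U(x)\le\ell_0\},\qquad
\lambda_0+\frac{2b_0}{(1-\lambda_0)(1+\ell_1)}<1.
\label{eq:original}
\end{equation}
Take $\CK_{\eps,L}=\CK^\gamma_{\eps,L}$ in \eqref{eq:mixture}, with $\gamma=\gamma^\ast$ or $\gamma=\gamma^\circ$. Then there are $\eps_0\in(0,\bar\eps)$, $L_0\in\NN$ and $\sigma_0>0$ such that $\tau$ has geometric tails whenever $\eps<\eps_0$, $\eps L<\eps_0L_0$ and $\sigma<\sigma_0$. In fact, it has geometric tails for all $\eps\in(0,\bar\eps)$, $L\in\NN$ and $\sigma\in(0,\bar\sigma)$.
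\end{corollary}

\begin{proof}
Fix $\eps\in(0,\bar\eps)$, $L\in\NN$ and $\sigma\in(0,\bar\sigma)$. Assumption~\ref{ass:cont} is immediate. Since $b_0>0$ and $0<1-\lambda_0<1$, condition \eqref{eq:original} gives $\lambda_1<1$ and $\{V\le\ell_1\}\subseteq S$, so Assumption~\ref{ass:drift} holds. Theorem~\ref{thm:main} yields geometric tails with $C_0=2\pi_0(V)/\kappa_0$. In particular, any $\eps_0\in(0,\bar\eps)$, any $L_0\in\NN$ and $\sigma_0=\bar\sigma$ will do.
\end{proof}

With coupled Metropolis HMC as the first component of the mixture, the same argument proves Theorem~2 of \citet{heng2019}.

\section{An illustration with a Gaussian target}

The proof is complete. The following example shows that the freedom in the tuning parameters can be used, by verifying Assumption~\ref{ass:drift} for trajectories of any length.

Let $U(q)=\frac12\|q\|^2$, $\eps\in(0,2)$, $L\ge1$ and $\sigma>0$, and let $\pi_0$ have a finite second moment. Put $c=(1-\eps^2/4)^{1/2}$, and define $\theta\in(0,\pi)$ by $\cos\theta=1-\eps^2/2$. A leapfrog step rotates $(cq,p)$ through the angle $\theta$. Along the trajectory from $(x,p_0)$ we thus have
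\[
q_\ell=\cos(\ell\theta)\,x+c^{-1}\sin(\ell\theta)\,p_0,\qquad
\mathcal{E}(q_\ell,p_\ell)=\tfrac12\big(c^2\|x\|^2+\|p_0\|^2\big)+\tfrac{\eps^2}{8}\|q_\ell\|^2.
\]
The multinomial weights decrease with $\|q_\ell\|^2$, so the weighted mean of $\|q_\ell\|^2$ is at most its unweighted mean. A uniformly chosen index $J$ of the trajectory is the difference of two independent uniform variables on $\{0,\dots,L\}$, and it is independent of $p_0$. It takes each of the values $0$ and $1$ with positive probability, so $\lambda:=\EE\cos^2(J\theta)\in(0,1)$. Moreover, $\EE\|q_J\|^2=\lambda\|x\|^2+(1-\lambda)d/c^2$. For $V(x)=1+\|x\|^2/(d\sigma^2)$ we obtain
\[
\K_{\eps,L}V\le\lambda V+(1-\lambda)\big(1+(c\sigma)^{-2}\big),\qquad Q_\sigma V=V+1.
\]
Hence \eqref{eq:drift} holds with $\mu=1$, and $\lambda_0<1$ whenever $\alpha<(1-\lambda)/(2-\lambda)$. For such $\alpha$, choose $\ell_1$ so large that $\lambda_1<1$, and let $S$ be the closed ball $\{V\le\ell_1\}$. Theorem~\ref{thm:main} then gives geometric tails for every coupling of multinomial HMC.

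\section{Related Work}

The theorem reproved here, and the two multinomial couplings, are due to \citet{xu2021}. The mixture \eqref{eq:mixture}, the drift hypotheses and the constants \eqref{eq:constants} come from \citet{heng2019}. The idea of combining updates that bring chains together with updates that merge them appears earlier in \citet{neal2017}.

The result closest to our argument is Proposition~4 of \citet{jacob2020}, numbered 3.4 in the arXiv version. For an irreducible, aperiodic kernel, it derives geometric tails from a drift condition and a one-step meeting probability on a level set, by adapting an argument of \citet{douc2004}. \citet{atchade2024} note that it applies to coupled RWMH on its own. We follow the same principle, with \eqref{eq:key} serving as a direct proof of it.

The individual ingredients are classical. Lemma~\ref{lem:meet} is the coupled form of the fact that compact sets are small for RWMH \citep{roberts1996}. That a mixture inherits a minorization from one of its components is used by \citet{tierney1994}. Passing from a drift for one chain to a drift for two follows \citet{rosenthal1995}. The function $W$ is, up to scaling, the weighted discrete metric from the proof of Harris' theorem by \citet{hairer2011}, and the balancing of its two terms is their idea; see also \citet{qin2024}. Our contribution is to observe that these tools apply to the mixture under the hypotheses already made, so that the Hamiltonian analysis can be dropped altogether. We know of no earlier proof of either HMC theorem that does so.

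\section{Conclusion}

We have shown that geometric tails for coupled multinomial HMC follow from the drift condition and the random-walk component alone. This gives a short proof of the full theorem of \citet{xu2021}, and a new coupling of the same HMC kernel inherits the result with no further analysis.

The original theorem leaves its constants unspecified. Ours are explicit but very conservative, because $\omega$ contains the factor $\exp(-\operatorname{diam}(S)^2/(2\sigma^2))$. They do not distinguish between couplings or explain the short meeting times seen in experiments. We also neither use nor reprove the intermediate statements of \citet{xu2021} about HMC without the random-walk component. For those questions, and for realistic rates, contraction estimates such as those of \citet{bourabee2020} remain the appropriate tool.

\end{document}
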